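\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\mathsf{h}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Minimax Berry-Ess\'een rates for fOU processes]{Minimax Berry-Ess\'een rates for estimating the fractional Ornstein-Uhlenbeck drift from the energy and the endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an ergodic fractional Ornstein-Uhlenbeck process with known Hurst index $H\in[\frac12,\frac34]$, the least squares estimator of the drift depends on the path only through $\int_0^TX_t^2\dif t$ and $X_T$. We find the best Berry-Ess\'een rate that any estimator based on these two statistics can attain at the smallest asymptotic variance they allow, uniformly over a compact interval of drifts. The lower bound omits a countable set of parameters. The rate is $T^{-1/2}$ for $H\le\frac58$, and $T^{2-4H}$ for all $H\in(\frac58,\frac23)$ but one. It is $T^{-k(3-4H)}$ for $H\in(\frac23,\frac34)$ and $(\log T)^{-k}$ for $H=\frac34$, where $k$ is an unbounded integer-valued function of the parameters, defined by Hankel determinants. In particular, the known rate $1/\log T$ at $H=\frac34$ is optimal if the interval contains a drift above $\frac14e^{(3-\pi)/2-\gamma}$, and can be beaten if the interval lies below this value.
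\end{abstract}
\maketitle

\section{Introduction}
The accuracy of the normal approximation for drift estimators in equations driven by fractional Brownian motion $B^H$ has received much attention. The basic model is the fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{fOU}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}B^H_t,\qquad X_0=0,\quad 0\le t\le T .
\end{equation}
Here $\theta>0$ is unknown and $H\in[\frac12,\frac34]$ is known. Put $\alpha_H=H(2H-1)$, $a=H\Gamma(2H)$ and
\[
\delta=\sqrt{\frac{\sigma_H^2\ell_T}{\theta T}},\qquad
(\sigma_H^2,\ell_T)=\begin{cases}\big((4H-1)(1-\frac1{\cos2\pi H}),\,1\big),&H<\frac34,\\[2pt] \big(\frac4\pi,\,\log T\big),&H=\frac34.\end{cases}
\]
Let $Z$ be standard Gaussian, with density $\phi$ and distribution function $\Phi$, and write $d(F)=\sup_z|P_\theta(F\le z)-\Phi(z)|$.

The least squares estimator $\hat\theta_T=\theta-\int_0^TX_t\dif B_t^H/\int_0^TX_t^2\dif t$, defined with the Skorohod integral, was introduced in \cite{hn}. By \cite{hn,hnz}, the variable $F_T=(\hat\theta_T-\theta)/(\theta\delta)$ converges in law to $Z$. Using an inequality of Kim and Park \cite{kp2}, Chen, Kuang and Li \cite{ckl} proved that
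\begin{equation}\label{CKL}
d(F_T)\le C\times\begin{cases}T^{-1/2},&H\in[\frac12,\frac58),\\ T^{-\frac38+},&H=\frac58,\\ T^{4H-3},&H\in(\frac58,\frac34),\\ 1/\log T,&H=\frac34.\end{cases}
\end{equation}
They give no lower bound for $H>\frac12$ (for $H=\frac12$ see \cite{kp1}), and they stress that $\hat\theta_T$ is then not a statistic. Indeed, the Skorohod integral is centered and differs from the pathwise one by a constant, so that
\begin{equation}\label{LSE}
\hat\theta_T=\frac{\E_\theta[\theta TQ_T+\frac12X_T^2]-\frac12X_T^2}{TQ_T},\qquad Q_T=\frac1T\int_0^TX_t^2\dif t .
\end{equation}
The expectation involves the unknown $\theta$, while the data enter only through $(Q_T,X_T)$.

The simplest true estimator based on these data is $\tilde\theta_T=(Q_T/a)^{-1/(2H)}$, whose asymptotic standard deviation is $\theta\delta/(2H)$ \cite{hn,hnz}. Berry-Ess\'een bounds for it were given in \cite{sv}. For $H\in(\frac12,\frac34)$, Tudor and Yoshida \cite{ty} obtained an asymptotic expansion for it and for its bias corrections, and their correction term is again of order $T^{-1/2}\vee T^{4H-3}$. The case $H<\frac12$ is treated in \cite{cg}, and discrete observations and related models in \cite{ev,ec,do}. Each of these works analyses particular estimators.

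We ask how far the rates \eqref{CKL} can be improved by any use of the same data. For $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\infty$, let
\[
\mathcal R_T(\Theta)=\inf_{\bar\theta}\ \sup_{\theta\in\Theta}\ d\Big(\frac{2H(\bar\theta-\theta)}{\theta\delta}\Big),
\]
where $\bar\theta$ runs over all estimators, possibly randomized, that depend on the path only through $(Q_T,X_T)$. No smaller multiple of the scale $\theta\delta/(2H)$ is possible in this class (Remark~\ref{eff}).

The answer involves two auxiliary objects. The first is the function
\[
\Lambda(H)=\Big(1-\frac{(2H-1)^2}{(4H-1)^2}\Big)\Big/\Big(1-\frac{\cos^2\pi H}{\cos^22\pi H}\Big),\qquad H\in[\tfrac12,\tfrac23).
\]
The equations $\Lambda(H_1)=1+\frac1{2H_1}$ and $\Lambda(H_2)=2$ have unique solutions, which lie in $(\frac58,\frac23)$. Their values are about $0.641$ and $0.645$.

The second is an integer. With Euler's constant $\gamma$, put $\theta_1=\frac14e^{(3-\pi)/2-\gamma}=0.130\ldots$ and
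\[
s=\begin{cases}\dfrac4{(3-4H)(4H-2)},&H\in(\frac12,\frac34),\\[6pt] 4\log(\theta_1/\theta),&H=\frac34,\end{cases}
\qquad K_m=\int_{[0,1]^m}\prod_{i=1}^m|x_i-x_{i+1}|^{2H-2}\dif x,
\]
where $x_{m+1}=x_1$. The integral $K_m$ is finite when $m(2H-1)>1$. For $H\in(\frac23,\frac34]$ define numbers $\mu_j$, determinants $\Delta_j$ and an integer $k$ by
\begin{gather}
\sum_{j\ge0}\mu_j\frac{z^j}{j!}=\exp\Big(\frac{sz^2}2-\sum_{m\ge3}\frac{(-2z)^m}{2m}K_m\Big),\label{mu}\\
\Delta_j=\det(\mu_{i+l})_{0\le i,l\le j},\qquad k=\min\{j\ge1:\Delta_j\le0\}.\notag
\end{gather}
They depend on $\theta$ only when $H=\frac34$.

\begin{thm}\label{main}
Let $H\in[\frac12,\frac34]$, evaluate $k$ and $\Delta_k$ at $\theta=\theta_+$, and put
\begin{equation}\label{rate}
r_T=\begin{cases}
T^{-1/2},&H\in[\frac12,\frac58],\\
T^{2-4H},&H\in(\frac58,\frac23),\ H\ne H_1,\\
T^{8H-6},&H=H_1,\\
T^{-2/3}\log^2T,&H=\frac23,\\
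T^{-k(3-4H)},&H\in(\frac23,\frac34),\\
(\log T)^{-k},&H=\frac34.
\end{cases}
\end{equation}
There are constants $c,C>0$, depending on $H$ and $\Theta$, such that the following holds for large $T$.
\begin{itemize}
\item[(i)] $\mathcal R_T(\Theta)\le Cr_T$, and this bound is attained by a non-randomized function of $Q_T$.
\item[(ii)] $\mathcal R_T(\Theta)\ge cr_T$, unless $H>\frac23$ and $\Delta_k=0$.
\end{itemize}
\end{thm}

The next statement describes $k$ and the parameters excluded in (ii).

\begin{proposition}\label{stair}
Let $H\in(\frac23,\frac34]$.
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that $cs\le k\le2+\frac12\alpha_H^2s^+$.
\item[(b)] For $H<\frac34$ we have $k\ge2$, and for $H\le0.72$ we have $k=2$ and $\Delta_2<0$. The indices $H<\frac34$ with $\Delta_k=0$ accumulate only at $\frac34$, and $k$ is constant between them.
\item[(c)] For $H=\frac34$ there are positive numbers $\infty=\theta_0>\theta_1\ge\theta_2\ge\cdots$, tending to $0$, such that $k=j$ for $\theta_j\le\theta<\theta_{j-1}$. Moreover $\Delta_k=0$ only at the points $\theta_j$.
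\end{itemize}
\end{proposition}

The same rates govern the variable $F_T$ of \cite{ckl}, when it may be corrected by an arbitrary independent term.

\begin{thm}\label{lse}
Fix $\theta>0$ and $H\in[\frac12,\frac34]$. Let $r_T$ be given by \eqref{rate}, with $H_2$ in place of $H_1$ and with $k$ evaluated at $\theta$. Then, for large $T$,
\[
cr_T\le\inf_\eta d(F_T+\eta)\le Cr_T,
\]
where $\eta$ runs over all real random variables independent of $X$, and $c,C>0$ depend on $H$ and $\theta$. For $H>\frac23$ the lower bound is asserted only if $\Delta_k\ne0$.
\end{thm}

Thus, in either sense, the rates \eqref{CKL} cannot be improved when $H<\frac58$, or when $H=\frac34$ and $\theta>\theta_1$. They can be improved by a power of $T$ for every $H\in[\frac58,\frac34)$. The exponent $3-4H$ in \eqref{CKL} vanishes as $H\uparrow\frac34$, whereas the optimal exponent $k(3-4H)$ stays bounded away from zero and jumps infinitely often. At $H=\frac34$ the optimal power of $\log T$ is of order $\log(1/\theta)$ as $\theta\to0$.

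The reason is that the variance of $Q_T$ falls short of its nominal value, by a relative amount of order $T^{4H-3}$ when $H\in(\frac12,\frac34)$. This gap can be filled by a perturbation whose cumulants cancel those of the estimator. The cancellation can be continued as long as the required numbers are the cumulants of a probability law. When they cease to be so, some squared polynomial has a negative formal mean, and this polynomial yields a lower bound against every estimator.

The link between estimation of a shift and convolution goes back to H\'ajek \cite{ha} and Torgersen \cite{to}. Hankel determinants of deconvolved moments were used for normal mixtures by Lindsay \cite{li}. The integrals $K_m$ are those in the cumulants of the Rosenblatt law \cite{ta}. The order of the variance gap is Lemma 3.5 of \cite{ckl}, and for $H\in(\frac12,\frac34)$ the leading terms of the gap and of the cumulants are essentially in Section 3 of \cite{ty}. We derive them again because we also need their dependence on $\theta$. To our knowledge, the bounds over all estimators and the improved rates for $H>\frac58$ are new. We claim no lower bound for estimators that use more of the path than $(Q_T,X_T)$.

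Proposition~\ref{stair} is proved in Section~\ref{s3}, and the two theorems in Section~\ref{s4}.

\section{Preliminary}
Let $R(u,v)$ be the covariance of \eqref{fOU} with $\theta=1$, and let $\rho$ be the covariance of the stationary solution; see \cite{ckm}. If $H=\frac12$, then $\rho(t)=\frac12e^{-|t|}$. If $H>\frac12$, then
\begin{equation}\label{rho}
\rho(t)=\frac{\alpha_H}2\int_\R e^{-|u|}|t-u|^{2H-2}\dif u=\alpha_H|t|^{2H-2}+O(|t|^{2H-4}),\qquad|t|\to\infty,
\end{equation}
locally uniformly in $H$. In both cases $\rho(0)=a$ and
\begin{equation}\label{R}
0\le R(u,v)=\rho(u-v)-e^{-u}\rho(v)-e^{-v}\rho(u)+ae^{-u-v}\le\rho(u-v).
\end{equation}
The inequalities hold because the increments of $B^H$ are nonnegatively correlated.

The spectral density of $\rho$ is proportional to $f(\lambda)=|\lambda|^{1-2H}/(1+\lambda^2)$. If $x=\frac12(1-m(2H-1))$ is positive, the beta integral gives $\int_\R f^m=\frac\pi{\sin\pi x}\prod_{j=1}^{m-1}(1-\frac xj)$. Hence $4\pi\int f^2/(\int f)^2=\sigma_H^2$ and $2\int f\int f^3/(\int f^2)^2=3\Lambda$. By Parseval's identity,
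\begin{equation}\label{pars}
4\int_0^\infty\rho^2=a^2\sigma_H^2\quad(H<\tfrac34),\qquad 8(\rho*\rho*\rho)(0)=3\Lambda a^3\sigma_H^4\quad(H<\tfrac23).
\end{equation}

Write $\Lambda=(1-x^2)/(1-y^2)$ with $x=\frac{2H-1}{4H-1}$ and $y=\frac{\cos\pi H}{\cos2\pi H}$. Both vanish at $H=\frac12$, and $0<x'\le2<\pi\le y'$. So $\Lambda$ increases from $1$ to $\infty$ on $[\frac12,\frac23)$. Since $\Lambda(\frac58)=\frac{35}{36}\sqrt2<\frac95$, the roots $H_1,H_2$ exist, are unique and exceed $\frac58$.

We shall use the Gauss quadrature theorem in the following form (see Chapter 1 of \cite{ak}).

\begin{thm}\label{gauss}
Let $m_0=1,m_1,\dots,m_{2j-1}$ be real numbers such that $(m_{i+l})_{0\le i,l\le j-1}$ is positive definite. Then they are the moments of a probability measure with $j$ atoms. The atoms are the zeros of a monic polynomial whose coefficients depend continuously on these numbers.
\end{thm}

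For a function or measure $q$ we write $\hat q(t)=\int e^{itx}q(\mathrm{d}x)$. For a Schwartz function $\chi$ we define $\check\chi$ by $\chi(x)=\int e^{itx}\check\chi(t)\dif t$. If $q$ is integrable and $\int q=0$, Fourier inversion gives
\begin{equation}\label{inv}
\sup_z\Big|\int_{-\infty}^zq\Big|\le\frac1{2\pi}\int\frac{|\hat q(t)|}{|t|}\dif t .
\end{equation}
A family of functions depending on $T$ is called \emph{tame} if each of its Schwartz seminorms is bounded for large $T$. The Fourier transform preserves tameness.

\section{Proof of Proposition \ref{stair}}\label{s3}
Let $L_s$ be the linear form on real polynomials with $L_s(x^j)=\mu_j$. Then $k>j$ if and only if $L_s(P^2)>0$ for every $P\ne0$ of degree at most $j$.

The operator on $L^2[0,1]$ with kernel $|x-y|^{2H-2}$ has norm at least $\iint|x-y|^{2H-2}\dif x\dif y=1/\alpha_H$. The squared Hilbert-Schmidt norm of its $l$-th power is $K_{2l}$. Hence $K_{2l}\ge\alpha_H^{-2l}$. For $H<\frac34$ we have $\alpha_H^2s=2H^2(2H-1)/(3-4H)$, which is less than $4$ if $H\le0.72$. Therefore
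\begin{equation}\label{neg4}
3s^2-48K_4<0,\qquad\tfrac58<H\le0.72 .
\end{equation}

(a) Suppose that $k>j\ge1$, so that $s=\Delta_1>0$. By Theorem~\ref{gauss} there are independent variables $\eta_1,\dots,\eta_4$, each with moments $\mu_0,\dots,\mu_{2j}$. The even moments of $\eta_1-\eta_2+\eta_3-\eta_4$ are nonnegative. By \eqref{mu} with $u=z^2$, so are the coefficients of $u^0,\dots,u^j$ in
\[
\exp\Big(2su-\sum_{l\ge2}K_{2l}\frac{(4u)^l}l\Big).
\]
We multiply by $\exp\big(\sum_{l\ge2}(K_{2l}-\alpha_H^{-2l})(4u)^l/l\big)$, which has nonnegative coefficients. The product is
\[
(1-4\alpha_H^{-2}u)\exp\big((2s+4\alpha_H^{-2})u\big).
\]
Its coefficient of $u^j$ is nonnegative only if $j\le1+\frac12\alpha_H^2s$. This proves the upper bound. We record the consequence
\begin{equation}\label{apriori}
(k-1)(3-4H)\le3-4H+H^2(2H-1)\le\tfrac{13}{27}<\tfrac12,\qquad H\in(\tfrac23,\tfrac34).
\end{equation}

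For the lower bound we may assume $s>0$ and $H\ge0.72$, since $s$ is bounded for $H\in(\frac23,0.72]$. Young's inequality gives $K_m\le\||x|^{2H-2}\|^m_{L^{m/(m-1)}[-1,1]}\le C^m$ for $m\ge3$. So the series \eqref{mu} equals $e^{sz^2/2}(1+\sum_{l\ge3}c_lz^l)$, with $|c_l|\le C_0^l$ for an absolute constant $C_0$. It follows that
\[
L_s(P^2)=\E P^2(\sqrt sZ)+\sum_{l\ge3}c_l\,\E(P^2)^{(l)}(\sqrt sZ).
\]
If $\deg P\le j$, the Hermite expansion shows that $\|P'\|\le\sqrt{j/s}\,\|P\|$ in $L^2(N(0,s))$. By the Leibniz rule, the $l$-th term is at most $(2C_0\sqrt{j/s})^l\|P\|^2$ in absolute value. Hence $L_s(P^2)\ge\frac34\|P\|^2$ when $j\le s/(16C_0^2)$, and so $k>s/(16C_0^2)$.

(b) Here $\Delta_1=s>0$, and $\Delta_2=s\mu_4-\mu_3^2-s^3$ with $\mu_4=3s^2-48K_4$. The first two claims follow from this and \eqref{neg4}. Each $\Delta_j$ is analytic in $H\in(\frac23,\frac34)$. By (a) it is positive near $\frac34$, so its zeros are isolated. Since $k$ is locally bounded, the remaining claims follow.

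(c) For $s'>0$ we have $L_{s+s'}(P^2)=\E L_s\big(P^2(\cdot+\sqrt{s'}Z)\big)$. Also, $x\mapsto L_s(P^2(\cdot+x))$ is a nonzero polynomial when $P\ne0$. Thus if $L_s$ is positive semidefinite in degree $j$, then $L_{s+s'}$ is positive definite in degree $j$. In view of (a), the set $\{s:k>j\}$ is therefore a half-line $(s_j,\infty)$, with $s_1=0$ and $s_j\uparrow\infty$. For $s_{j-1}<s<s_j$ the form is definite in degree $j-1$ and not semidefinite in degree $j$, so $\Delta_j<0$. It remains to put $\theta_j=\theta_1e^{-s_j/4}$. \qed

\section{Proof of Theorems \ref{main} and \ref{lse}}\label{s4}
Fix a compact interval $\Theta'\subset(0,\infty)$ that contains $\Theta$ in its interior. If $H>\frac23$, we choose it so that $\Delta_1,\dots,\Delta_{k-1}>0$ on $\Theta'$, as Proposition~\ref{stair} allows. All estimates below are for $T\to\infty$, uniformly in $\theta\in\Theta'$. Put
\[
\tau=\theta T,\qquad n=a\tau\delta=a\sigma_H\sqrt{\tau\ell_T},\qquad\eps=\frac{\alpha_H\tau^{2H-1}}n,\qquad\omega=\delta\log T+\eps^2 .
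\]
Then $\eps=0$ for $H=\frac12$, $\eps^2\asymp T^{4H-3}$ for $H\in(\frac12,\frac34)$, and $\eps^2=1/(4\log T)$ for $H=\frac34$.

By self-similarity, $\theta^HX_{\cdot/\theta}$ has covariance $R$. Let $R_\tau$ be the operator on $L^2[0,\tau]$ with kernel $R$, and let $\lambda_j\ge0$ be the eigenvalues of $A=R_\tau/n$. With independent standard Gaussian variables $Z_j$,
\begin{equation}\label{G}
G:=\frac1\delta\Big(1-\frac{\theta^{2H}Q_T}a\Big)=\kappa-\sum_j\lambda_j(Z_j^2-1),\qquad\kappa=\frac{a\tau-\tr R_\tau}n .
\end{equation}
We also put $\xi=X_T/\sqrt{\E X_T^2}$, $g=R(\cdot,\tau)$ and $b=g/\sqrt{nR(\tau,\tau)}$.

The proof rests on three lemmas. The first concerns the traces of $A$. Derivatives in $\tau$ are taken at fixed $T$.

\begin{lem}\label{traces}
\begin{itemize}
\item[(a)] We have $\|A\|=O(\eps+\delta)$, $|\kappa|+|\tau\partial_\tau\kappa|=O(\delta)$, and
\begin{gather*}
|1-2\tr A^2|+|\tau\partial_\tau\tr A^2|\le C\omega,\qquad \big|\|b\|^2-\tfrac\delta4\big|+\langle b,Ab\rangle\le C\delta\omega,\\
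\tr A^m+|\tau\partial_\tau\tr A^m|\le Cm\,\omega\|A\|^{m-3}\quad\text{for all }m\ge3 .
\end{gather*}
\item[(b)] $1-2\tr A^2$ equals $(s+o(1))\eps^2$ if $H>\frac12$, and is $O(\delta^2)$ if $H=\frac12$.
\item[(c)] $8\tr A^3=3\Lambda\delta+O(\eps^3+\delta^3)$ if $H<\frac23$, and $\tr A^3\asymp\delta\log T$ if $H=\frac23$.
\item[(d)] $\tr A^m=(K_m+o(1))\eps^m$ if $m(2H-1)>1$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{R}, $\|R_\tau\|\le2\int_0^\tau\rho$ and $R(\tau,\tau)=a+O(e^{-\tau})$. This gives the bounds on $\|A\|$ and $\kappa$. Differentiating the cyclic integral for the trace, we get
\begin{equation}\label{der}
\partial_\tau\tr R_\tau^m=m\langle g,R_\tau^{m-2}g\rangle,\qquad
\tau\partial_\tau\tr A^m=\frac{m\tau}{n^m}\langle g,R_\tau^{m-2}g\rangle-\frac m2\tr A^m\qquad(m\ge2).
\end{equation}

\emph{The second trace.} By \eqref{R}, $0\le\rho(\tau-u)-g(u)\le e^{-u}\rho(\tau)+ae^{-\tau}$. Hence
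\begin{equation}\label{tr2}
\|g\|^2=\int_0^\tau\rho^2+O\big((1+\tau)^{4H-4}\big),\qquad\tr R_\tau^2=2\int_0^\tau(\tau-u)\rho(u)^2\dif u+O(\ell_T).
\end{equation}
For $H<\frac34$, \eqref{pars} now gives
\[
1-2\tr A^2=\frac4{n^2}\int_0^\infty(u\wedge\tau)\rho(u)^2\dif u+O(\delta^2).
\]
The integral is bounded if $H=\frac12$. Otherwise it is asymptotic to $\alpha_H^2\tau^{4H-2}(\frac1{4H-2}+\frac1{3-4H})$. This proves (b) for $H<\frac34$.

For $H=\frac34$, consider $J(H)=\int_0^\infty(\alpha_H^{-2}\rho(u)^2-u^{4H-4}\mathbf 1_{u>1})\dif u$. It is continuous at $\frac34$ by \eqref{rho}. By \eqref{pars}, for small $x>0$,
\[
J\Big(\frac34-\frac x2\Big)=\frac{1-x}2\,\Gamma\Big(\frac12-x\Big)^2\Big(1+\frac1{\sin\pi x}\Big)-\frac1{2x}.
\]
Since $\Gamma'(\frac12)/\Gamma(\frac12)=-\gamma-\log4$, we find $J(\frac34)=\gamma+\log4+\frac{\pi-1}2=1-\log\theta_1$. Then \eqref{tr2} yields
\[
2\tr A^2=4\eps^2\big(\log\tau+J(\tfrac34)-1+o(1)\big)=1-(s+o(1))\eps^2,
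\]
which completes (b).

For every $H$, \eqref{der} and \eqref{tr2} give $\tau\partial_\tau\tr A^2=2n^{-2}\int_0^\tau u\rho(u)^2\dif u+O(\eps^2+\delta^2)=O(\omega)$. Using \eqref{der} again, $4\tau\|g\|^2/n^2=1+O(\omega)$. This is the estimate of $\|b\|^2$.

\emph{The higher traces.} Let $I(\tau)=\iint_{[0,\tau]^2}\rho(u)\rho(v)\rho(u-v)\dif u\dif v$. On $[\frac\tau2,\tau]^2$ we have $R(u,v)=\rho(u-v)+O(e^{-\tau/2})$. Together with \eqref{R} this gives
\begin{equation}\label{I}
I(\tau/2)-Ce^{-\tau/3}\le\langle g,R_\tau g\rangle\le I(\tau).
\end{equation}
The derivative $I'(\tau)=2\rho(\tau)\int_0^\tau\rho(v)\rho(\tau-v)\dif v$ is of exact order $\tau^{6H-5}$ if $H>\frac12$, and is exponentially small if $H=\frac12$. Hence $\tau I(\tau)/n^3=O(\delta\log T+\eps^3)=O(\omega)$. The rest of (a) follows from \eqref{der}, \eqref{I} and the inequalities
\[
\langle g,R_\tau^{m-2}g\rangle\le\|R_\tau\|^{m-3}I(\tau),\qquad\tr R_\tau^m\le3\tau\|R_\tau\|^{m-3}I(\tau).
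\]
If $H<\frac23$, symmetry gives $3I(\infty)=(\rho*\rho*\rho)(0)$, and integrating \eqref{I} gives $\tr R_\tau^3=3\tau I(\infty)+O(\tau^{6H-3})$. If $H=\frac23$, it gives $\tr R_\tau^3\asymp\tau\log\tau$. With \eqref{pars} this proves (c).

Finally, $\tau^{2-2H}R(\tau x,\tau y)$ tends to $\alpha_H|x-y|^{2H-2}$ almost everywhere and is at most $C|x-y|^{2H-2}$. Dominated convergence gives (d).
\end{proof}

We next fix the level of accuracy. There is $c_0>0$ such that
\begin{equation}\label{acc}
\delta\omega=O(r_T^{1+c_0}).
\end{equation}
This is clear for $H\le\frac58$ and for $H=\frac34$. For $H\in(\frac58,\frac23]$ it holds because $r_T\ge c\eps^4$ and $\delta/\eps^2$ decays as a power of $T$. For $H\in(\frac23,\frac34)$ it follows from \eqref{apriori}.

Let $M=r_T^{-\beta}$. We call a quantity \emph{negligible} if it is $O(M^pr_T^{1+c_0})$ with $p$ independent of $\beta$, and we write $x\approx y$ if $x-y$ is negligible. Only finitely many exponents $p$ will occur. We take $\beta>0$ so small that $M^p(r_T^{c_0}+\eps+\delta\log T)\to0$ for all of them. Negligible quantities are then $o(r_T)$. A quantity that is $O(M^{-j})$ for every $j$ is negligible.

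The second lemma reduces the problem to the estimation of a shift. Let $\sh(\theta)=4H\sqrt{\theta T/(\sigma_H^2\ell_T)}$ and
\[
h=\sh(\theta)=\frac{4H}\delta,\qquad Y=\sh(\tilde\theta_T),\qquad U=\frac{X_T}{\sqrt{Q_T}} .
\]
The statistics $(Y,U)$ and $(Q_T,X_T)$ determine each other. Let $\varphi$ be the characteristic function of $G$, and let $\Pi(t)=(it)^3+it$. Thus $\Pi(t)e^{-t^2/2}$ is the Fourier transform of $(y^3-2y)\phi(y)$. Define real functions $q_h,w_h$ of integral one, and a function $D_h$, by
\[
\hat q_h=\varphi\,\exp\Big(\frac{4H+1}{2h}\Pi\Big),\qquad\hat w_h(t)=\exp\Big(-\frac{t^2}2-\frac{\Pi(t)}{2h}\Big),\qquad D_h=\frac{\hat w_h}{\hat q_h}.
\]

\begin{lem}\label{shift}
The families $q_h$ and $w_h$ are tame. Let $h=\sh(\theta)$ and $h'$ belong to $\sh(\Theta')$, with $|h-h'|\le M$. Then the following estimates hold uniformly.
\begin{itemize}
\item[(a)] Under $P_\theta$, the density of $(Y,U)$ is at negligible $L^1(\R^2)$-distance from
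\[
q_{h'}\big(y-h-\tfrac H{h'}(u^2-1)\big)\phi(u).
\]
\item[(b)] For every estimator $\bar\theta$, with $\bar Y=\sh(\bar\theta^+)$,
\[
d\Big(\frac{2H(\bar\theta-\theta)}{\theta\delta}\Big)\approx\sup_z\Big|P_\theta(\bar Y-h\le z)-\int_{-\infty}^zw_{h'}\Big|.
\]
\item[(c)] $|D_h(t)-D_{h'}(t)|/|t|\approx0$ for $0<|t|\le M$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: tameness.} For large $T$ we have $\tr A^2\ge\frac14$. By concavity of the logarithm,
\[
|\varphi(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le(1+4t^2\|A\|^2)^{-1/(16\|A\|^2)}\le\Big(1+\frac{t^2}{4l}\Big)^{-l}
\]
as soon as $16l\|A\|^2\le1$. By \eqref{G}, every derivative of $\log\varphi$ is $O(1+|t|)$. Hence $\varphi$ is tame, and so is the density $p_G$ of $G$. Since $\Pi$ is purely imaginary, $q_h$ and $w_h$ are tame too.

\emph{Step 2: dependence on $h$.} For $|t|\le M$,
\begin{equation}\label{logphi}
\log\varphi(t)=i\kappa t+\sum_{m\ge2}\frac{(-2it)^m}{2m}\tr A^m=-\frac{t^2}2+O\big(\omega|t|(1+t^2)\big).
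\end{equation}
By Fourier inversion, $\delta p_G^{(j)}\approx\delta q_h^{(j)}\approx\delta\phi^{(j)}$ uniformly on $\R$ for $j=0,1$. In the same way,
\begin{equation}\label{q}
q_h(y)\approx p_G(y)+\frac{4H+1}{2h}(y^3-2y)\phi(y).
\end{equation}
Passing from $h$ to $h'$ changes $\log\tau$ by $O(M\delta)$. By Lemma~\ref{traces}(a), it changes $\log\hat q_h(t)$ and $\log\hat w_h(t)$ by $O(M\delta\omega|t|(1+t^2))$ for $|t|\le M$. This proves (c). With tameness, it also shows that $q_h\approx q_{h'}$ and $w_h\approx w_{h'}$, first uniformly and then in $L^1$. Since $1/h-1/h'=O(M\delta^2)$, it suffices to prove (a) and (b) for $h'=h$.

\emph{Step 3: conditioning on the endpoint.} Given $\xi=x$, the process $n^{-1/2}\theta^HX_{\cdot/\theta}$ is Gaussian with mean $xb$ and covariance $A'=A-b\otimes b$, where $0\le A'\le A$. The conditional characteristic function of $G$ therefore depends on $x$ only through the factor $e^{-itx^2\zeta}$, where $\zeta=\langle b,(1+2itA')^{-1}b\rangle$. Integrating in $x$ identifies the other factor:
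\[
\E[e^{itG}\mid\xi=x]=\varphi(t)(1+2it\zeta)^{1/2}e^{-itx^2\zeta}.
\]
Here $\operatorname{Re}(it\zeta)\ge0$ and $|\zeta|\le\|b\|^2$, so the modulus is at most $(1+|t|)|\varphi(t)|$. Moreover $|\zeta-\|b\|^2|\le2|t|\langle b,Ab\rangle$. By Lemma~\ref{traces}(a), the right side is thus $\approx\varphi(t)(1-\frac\delta4it(x^2-1))$ for $|t|,|x|\le2M$. So the conditional density satisfies
\begin{equation}\label{cond}
p_G(z\mid x)\approx p_G(z)-\tfrac\delta4(x^2-1)z\phi(z),\qquad z\in\R,\ |x|\le2M .
\end{equation}

\emph{Step 4: proof of (a).} The value $(Y-h,U)=(y,u)$ corresponds to $(G,\xi)=(z,x)$ with
\[
z=\frac{1-(1+y/h)^{-4H}}\delta,\qquad x=u\sqrt{\frac a{R(\tau,\tau)}}\,(1+y/h)^{-2H}.
\]
For $|y|,|u|\le M$ we have $z\approx y-\frac{4H+1}{2h}y^2$ and $x\approx u(1-\frac\delta2y)$, and the Jacobian is $\approx1-\frac{4H+1}hy-\frac\delta2y$. By \eqref{cond} and Step 2, the density of $(Y-h,U)$ on this square is
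\[
\approx\phi(u)\Big[p_G(y)+\frac{4H+1}{2h}(y^3-2y)\phi(y)+\Big(\frac\delta2-\frac\delta4\Big)(u^2-1)y\phi(y)\Big].
\]
By \eqref{q} and Taylor's formula, this is $\approx\phi(u)\,q_h(y-\frac\delta4(u^2-1))$. Outside the square both functions have negligible $L^1$-norm, because $G$ and $\xi$ have bounded moments of all orders and $q_h$ is tame. As $\frac\delta4=\frac Hh$, (a) follows.

\emph{Step 5: proof of (b).} Let $S=2H(\bar\theta-\theta)/(\theta\delta)$. For $z\ge-h$, the events $\{\bar Y-h\le z\}$ and $\{S\le z+\frac{z^2}{2h}\}$ coincide. By Taylor's formula and \eqref{inv}, uniformly in such $z$,
\[
\Phi\Big(z+\frac{z^2}{2h}\Big)=\Phi(z)+\frac{z^2}{2h}\phi(z)+O(\delta^2)=\int_{-\infty}^zw_h+O(\delta^2).
\]
This covers all levels of $S$ in $[-\frac h2,\infty)$. Lower levels of $S$ are handled by monotonicity, since $\Phi(-\frac h2)\approx0$. For $z<-h$ the probability in (b) is zero and the integral is negligible.
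\end{proof}

By \eqref{logphi}, for $|t|\le M$ we have $\log D_h(t)=\sum_{m\ge1}d_m(it)^m/m!$, where $d_1=O(\delta)$ and
\begin{equation}\label{dm}
\begin{gathered}
d_2=1-2\tr A^2,\qquad d_3=8\tr A^3-3\big(1+\tfrac1{2H}\big)\delta,\\
d_m=(-2)^{m-1}(m-1)!\,\tr A^m\quad(m\ge4).
\end{gathered}
\end{equation}
The third lemma shows that $r_T$ measures the distance from $D_h$ to the set of characteristic functions.

\begin{lem}\label{moment}
\begin{itemize}
\item[(a)] For $h\in\sh(\Theta')$ there are probability measures $\nu_h$ with $\int|x|\,\nu_h(\mathrm{d}x)\le C$ and
\[
|\hat\nu_h(t)-D_h(t)|\le Cr_T|t|(1+|t|)^C,\qquad|t|\le M .
\]
\item[(b)] Fix $\theta\in\Theta'$. If $H>\frac23$, assume that $\Delta_k<0$ at $\theta$. Then there is a tame family of functions $\chi\ge0$, with $\check\chi$ supported in $[-1,1]$, such that $\int\check\chi D_h\le-cr_T$.
\end{itemize}
\end{lem}

\begin{proof}
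Fix an even Schwartz function $v\ge0$ with $v(0)>0$, $\int v=1$ and $\check v$ supported in $[-1,1]$. Let $D^\circ(t)=e^{-id_1t}D_h(t)$. For (b) we shall take $\chi(x)=(P^2v)(x-d_1)$, where $P$ is a real polynomial of bounded degree with bounded coefficients. Then
\begin{equation}\label{pair}
\int\check\chi D_h=\int(P^2v)^{\vee}D^\circ,\qquad\int(P^2v)^{\vee}(t)\,(it)^j\dif t=(P^2v)^{(j)}(0).
\end{equation}
All expansions below hold for $|t|\le M$ and follow from \eqref{dm} and Lemma~\ref{traces}.

\emph{Case 1: $H\le\frac58$.} Here $d_2=O(\delta)$ and $-C\delta\le d_3\le-c\delta$, because $H<H_1$. Also $\tr A^m\le C\delta\|A\|^{m-3}$ for $m\ge4$. Hence
\[
D^\circ(t)=1+\tfrac12d_2(it)^2+\tfrac16d_3(it)^3+o(\delta)|t|(1+|t|)^C .
\]
For (a), take the point mass at $0$. For (b), take $P=x(1+C_1x)$. Then \eqref{pair} gives $\int\check\chi D_h=v(0)(d_2+2C_1d_3)+o(\delta)$, which is at most $-c\delta$ for a large constant $C_1$.

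\emph{Case 2: $\frac58<H\le\frac23$.} Here $d_2\sim s\eps^2$, $d_3=o(\eps^2)$, and $\tr A^m\le(C\eps)^m$ for $m\ge4$. Hence
\[
D^\circ(t)=1+\tfrac12d_2(it)^2+\tfrac16d_3(it)^3+\tfrac1{24}(3s^2-48K_4)\eps^4t^4+o(\eps^4)|t|(1+|t|)^C .
\]
By Lemma~\ref{traces}(c), $|d_3|\asymp\delta$ if $H\notin\{H_1,\frac23\}$, $d_3=O(\eps^3)$ if $H=H_1$, and $d_3\asymp\delta\log T$ if $H=\frac23$. In each case
\[
d_3^2/d_2+\eps^4\asymp r_T .
\]
For (a), take the centered two-point law with variance $d_2$ and third moment $d_3$, and shift it by $d_1$. Its fourth central moment is $d_3^2/d_2+d_2^2=O(r_T)$, so Taylor's formula gives the bound. For (b), take $P=x(x-d_3/d_2)$. Since $d_3/d_2\to0$, \eqref{pair} and \eqref{neg4} give
\[
\int\check\chi D_h=v(0)\Big(-\frac{d_3^2}{d_2}+(3s^2-48K_4)\eps^4\Big)+o(\eps^4)\le-cr_T .
\]

\emph{Case 3: $H>\frac23$.} Here $r_T\asymp\eps^{2k}$ and $\delta=o(\eps^3)$, so $|d_m|/m!\le(C\eps)^m$ for all $m\ge2$. Comparing \eqref{dm} with \eqref{mu}, we get
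\[
D^\circ(t)=\sum_{j\ge0}\mu_{j,T}\frac{(i\eps t)^j}{j!},\qquad|\mu_{j,T}|\le j!\,C^j,\qquad\mu_{j,T}\to\mu_j .
\]
For large $T$, Theorem~\ref{gauss} provides a variable $\eta_0$ with moments $\mu_{j,T}$ for $j\le2k-1$, bounded uniformly in $T$ and $\theta$. The law of $d_1+\eps\eta_0$ satisfies $|\hat\nu_h-D_h|\le C|\eps t|^{2k}$, which proves (a).

For (b), since $\Delta_k<0$, there is a polynomial $P_0$ of degree at most $k$ with $L_s(P_0^2)<0$. Write $P_0^2=\sum_{j\le2k}p_jx^j$ and take $P(x)=\eps^kP_0(x/\eps)$. For $j\le2k$, the $j$-th Taylor coefficient of $P^2v$ at $0$ is $\eps^{2k-j}(p_jv(0)+O(\eps))$. By \eqref{pair},
\[
\int\check\chi D_h=\eps^{2k}v(0)\sum_{j\le2k}p_j\mu_{j,T}+O(\eps^{2k+1})=\eps^{2k}\big(v(0)L_s(P_0^2)+o(1)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The lower bound.} Choose an interior point $\theta^\circ$ of $\Theta$ to which Lemma~\ref{moment}(b) applies. For $H=\frac34$, any point close to $\theta_+$ will do. Put $h_0=\sh(\theta^\circ)$, and let $q,w,D,\chi$ be the corresponding functions. With $v$ as in the last proof, define
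\[
\Psi(z,l)=\iint\frac{\check\chi(t)\,\check v(t')}{\hat q(t-t')}\,e^{itz+it'l}\dif t\dif t' .
\]
This function is real. It is tame on $\R^2$, because $1/\hat q$ and each of its derivatives are bounded on $[-2,2]$. Using $\int e^{i(t'-t)l}q(y-l)\dif l=e^{i(t'-t)y}\hat q(t-t')$ and $2\pi\check v(0)=1$, we obtain
\begin{align}
\int\Psi(x-l,l)\,q(y-l)\dif l&=\chi(x-y)\,v(y)\ge0\qquad(x,y\in\R),\label{pos}\\
\iint\Psi(z,l)\,w(z)\dif z\dif l&=\int\check\chi D\le-cr_T .\label{negt}
\end{align}

Let $\bar\theta$ be any estimator in our class, and let $\mathcal D$ be its largest Kolmogorov error on $\Theta$. Let $N(\mathrm{d}x\mid y,u)$ be the law of $\bar Y-h_0$ given $(Y-h_0,U)=(y,u)$, extended arbitrarily to $y\le-h_0$. This kernel does not depend on $\theta$. For $|l|\le M$, let $\E_l$ denote expectation under the drift with $h=h_0+l$. This drift lies in $\Theta$ for large $T$. Consider
\[
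V=\int_{-M}^M\E_l\Psi(\bar Y-h_0-l,\,l)\dif l .
\]
We replace the density of the data by its approximation in Lemma~\ref{shift}(a) with $h'=h_0$. We then extend the integral to all $l\in\R$, using the decay of $\sup_z|\Psi(z,l)|$. Both errors are negligible, so
\[
V\approx\iiint\Big[\int_\R\Psi(x-l,l)\,q\big(y-\tfrac H{h_0}(u^2-1)-l\big)\dif l\Big]N(\mathrm{d}x\mid y,u)\,\phi(u)\dif y\dif u .
\]
The right side is nonnegative by \eqref{pos}. On the other hand, integration by parts and Lemma~\ref{shift}(b) give
\[
\Big|\E_l\Psi(\bar Y-h_0-l,l)-\int\Psi(z,l)w(z)\dif z\Big|\le(\mathcal D+o(r_T))\int|\partial_z\Psi(z,l)|\dif z .
\]
With \eqref{negt}, this yields $V\le-cr_T+C\mathcal D+o(r_T)$. Hence $\mathcal D\ge c'r_T$. All estimates were uniform in $\bar\theta$, so (ii) is proved.

\emph{The upper bound.} Take a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For integers $j\notin\sh(\Theta')$, let $\nu_j$ be the point mass at $0$. Given $Y$, draw $\eta$ from the law $\sum_j\psi(Y-j)\nu_j$, and put
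\[
\bar\theta=\sh^{-1}\big((Y+\eta)^+\big).
\]
For $H\le\frac58$ this is simply $\tilde\theta_T$.

Let $\theta\in\Theta$. We integrate out $u$ in Lemma~\ref{shift}(a). Since $\E(Z^2-1)=0$, the density of $Y-h$ is $\approx q_h$ in $L^1$. So the density of $Y+\eta-h$ is at negligible $L^1$-distance from $\sum_j\nu_j*q_{h,j}$, where $q_{h,j}(y)=q_h(y)\psi(y+h-j)$. As $\sum_jq_{h,j}=q_h$, the Fourier transform of $\sum_j\nu_j*q_{h,j}-w_h$ is
\begin{equation}\label{sum}
\sum_j\big(\hat\nu_j(t)-D_h(t)\big)\hat q_{h,j}(t).
\end{equation}
By tameness, $|\hat q_{h,j}(t)|\le C_m(1+|t|)^{-m}(1+|j-h|)^{-m}$ for every $m$. We apply \eqref{inv} and distinguish three ranges.
\begin{itemize}
\item If $|t|\le M$ and $|j-h|\le M$, Lemmas \ref{shift}(c) and \ref{moment}(a) give $|\hat\nu_j-D_h|\le Cr_T|t|(1+|t|)^C$. The contribution is $O(r_T)$.
\item If $|t|\le M$ and $|j-h|>M$, then $|\hat\nu_j-D_h|\le|\hat\nu_j-1|+|D_h-1|\le C|t|$. The contribution is negligible.
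\item If $|t|>M$, the modulus of \eqref{sum} is at most $\sum_j|\hat q_{h,j}|+|\hat w_h|$. The contribution is again negligible.
\end{itemize}
Thus $\sup_z|P_\theta(Y+\eta-h\le z)-\int_{-\infty}^zw_h|\le Cr_T$. Taking the positive part of $Y+\eta$ affects only the levels $z<-h$. By Lemma~\ref{shift}(b), the error of $\bar\theta$ is at most $Cr_T$ on $\Theta$.

It remains to remove the randomization. The estimator is a function of $(Q_T,W)$, where $W$ is an independent uniform variable. Fix a large $T$. By \eqref{G} and the tameness of $p_G$, the density of $Q_T$ has total variation at most some $C_T$, for all $\theta\in\Theta$. For an integer $m$, split the binary digits of the fractional part of $mQ_T$ into two numbers $W_1,W_2\in[0,1]$. Averaging the density of $Q_T$ over the intervals $[\frac im,\frac{i+1}m)$ changes it by at most $C_T/m$ in $L^1$. Under the averaged density, $W_1$ and $W_2$ are uniform, and independent of each other and of $\lfloor mQ_T\rfloor$. So the law of the statistic $\big((\lfloor mQ_T\rfloor+W_1)/m,\,W_2\big)$ is within $2C_T/m$ of the law of $(Q_T,W)$ in total variation. Substituting this statistic, with $m\ge C_T/r_T$, proves (i).
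\end{proof}

\begin{remark}\label{eff}
By Lemma~\ref{shift}(a), the total variation distance between the laws of $(Q_T,X_T)$ at the parameters $h$ and $h+1$ tends to $2\Phi(\frac12)-1$. Suppose that an estimator in our class is asymptotically normal around $\theta$, uniformly on $\Theta$, with standard deviation $c\,\theta\delta/(2H)$. Then this limit is at least $2\Phi(\frac1{2c})-1$. Hence $c\ge1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{lse}]
We take $\theta_+=\theta$ and use the rate $r_T$ of this theorem, for which \eqref{acc} still holds. By \eqref{LSE} and \eqref{G},
\[
F_T=\frac{G-\kappa-\kappa'(\xi^2-1)}{1-\delta G},\qquad\kappa'=\frac{R(\tau,\tau)}{2n}=O(\delta),
\]
and the denominator is positive. For $|z|\le M$, the event $\{F_T\le z\}$ is therefore
\[
\big\{G\le(z+\kappa+\kappa'(\xi^2-1))/(1+\delta z)\big\}.
\]
We condition on $\xi$ and use \eqref{cond} and $\E(\xi^2-1)=0$. This gives
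\[
P(F_T\le z)\approx P(G\le z)+(\kappa-\delta z^2)\phi(z)\approx\int_{-\infty}^zq,\qquad\hat q(t):=\varphi(t)e^{-i\kappa t+\delta\Pi(t)},
\]
where the second step follows from \eqref{inv} and \eqref{logphi}. The family $q$ is tame, so by monotonicity the estimate extends to all $z\in\R$.

The function $D(t)=e^{-t^2/2}/\hat q(t)$ has the coefficients \eqref{dm}, except that now $d_1=-\delta$ and $d_3=8\tr A^3-6\delta$. Lemma~\ref{moment} and its proof therefore apply to $D$, with $H_2$ in place of $H_1$. If $\eta$ has the law in part (a) of that lemma, \eqref{inv} gives $d(F_T+\eta)\le Cr_T$.

For the lower bound, take $\chi$ from part (b) and put $\Psi(z)=\int e^{itz}\check\chi(t)/\hat q(t)\dif t$. This family is real and tame, and $\int\Psi(x+y)q(y)\dif y=\chi(x)\ge0$ for all $x$. Hence $\E\Psi(F_T+\eta)\ge-o(r_T)$, uniformly in the independent variable $\eta$. On the other hand $\E\Psi(Z)=\int\check\chi D\le-cr_T$. Therefore
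\[
\|\Psi'\|_{L^1}\,d(F_T+\eta)\ge\E\Psi(F_T+\eta)-\E\Psi(Z)\ge cr_T-o(r_T).\qedhere
\]
\end{proof}

\end{document}
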